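# On the Number of Trailers Needed to Fly a Transportation Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution of the Integer Airplane Problem of Verweij, Aardal and Kant prescribes a set of flights but not their order. It therefore does not say how many of the recycled trailers must be bought. We study this number for connected plans with $n$ sites and $m$ flights. We fix a set of loading configurations that contains the preferred ones, and assume that parts are ready when called for. One aircraft can always fly the plan with $O(n\log(2m/n))$ trailers. If no configuration holds more than one trailer, $O(n)$ trailers suffice. In every other case there are plans with $m=O(n^4)$ that need $\Omega(n\log n)$ trailers, even with $n^{1-\varepsilon}$ aircraft for any fixed $\varepsilon>0$. With $O(n)$ aircraft, $O(n)$ trailers always suffice. The bound for one aircraft is a Steinitz lemma for Euler tours, and the lower bound shows that its logarithm is necessary.

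## 1 Introduction

In the Integer Airplane Problem (IPA) of Verweij, Aardal and Kant [VAK97], airplane parts travel on dedicated trailers inside transportation aircraft. Both the aircraft and the trailers circulate. The model balances them over the plan as a whole and leaves timing aside. A flight can only depart, however, if its trailers are at the site at that moment. We ask how many trailers are needed to carry out a given plan, and how this number depends on the size of the fleet.

**Problem description.** We follow the notation of [VAK97]. There is a set $V$ of $n$ sites and a set $K$ of $d$ commodities: the plane object $k_0$, the trailer types and the part types. A loading configuration $\ell\in L$ contains $\chi^\ell(k)$ items of commodity $k$, with $\chi^\ell(k_0)=1$. As in [VAK97], $L$ contains the preferred loading configurations. Of these we only use the empty aircraft and the aircraft with a single empty trailer. Let $\tau\ge1$ be the largest number of trailers in a configuration of $L$.

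We regard a feasible integer plan $\boldsymbol x$ as a set $F$ of $m$ *flights*, of which $x_{ij\ell}$ go from site $i$ to site $j\ne i$ with configuration $\ell$. Let $m_i\ge 1$ be the number of flights leaving $i$. The plan is *connected* if the directed multigraph $(V,F)$ is connected.

For $F'\subseteq F$, the *excess* $e_{ik}(F')$ is the number of items of commodity $k$ that $F'$ brings to $i$, minus the number that it takes away. Aircraft and trailers are neither produced nor consumed, so $e_{ik}(F)=0$ for these commodities. We call $F'$ *closed* if $e_{ik_0}(F')=0$ for all $i$.

An *itinerary with $p$ aircraft and $T$ trailers* consists of an initial placement of the aircraft and trailers at the sites, and an order on $F$. When the flights are made one by one in this order, each must find an aircraft and its trailers at its origin. Parts are taken to be available when needed, and a trailer is free as soon as it lands. For $p=1$ the order is an Euler tour of $(V,F)$. A schedule with positive flying times gives an itinerary when sorted by departure time, so our lower bounds apply to such schedules too.

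We prove the following.

1. One aircraft can fly any connected plan with $O(\tau\log 2m_i)$ trailers of each type at site $i$. If $\tau=1$, two of each type per site suffice (Theorem 2.5).
2. Any plan can be flown with $4|L|n$ aircraft and at most $4\tau|L|n$ trailers (Theorem 3.2).
3. For every $L$ with $\tau\ge2$ and infinitely many $n$, there is a connected plan with $O(\tau n^4)$ flights that needs $\Omega(\tau n\log n)$ trailers if at most $n^{1-\varepsilon}$ aircraft are used. Here $\varepsilon>0$ is fixed (Theorem 4.4).

Thus, for fixed $L$, one aircraft, and connected plans with at most $n^5$ flights, the worst case is $\Theta(n)$ trailers if $\tau=1$ and $\Theta(n\log n)$ trailers otherwise. For one particular $L$ and suitable asymmetric costs, the lower bound holds for every optimal solution of IPA (Corollary 4.5).

**Related literature.** Each flight changes the stocks of aircraft and trailers by a vector with at most $nd$ coordinates, and these vectors sum to zero. Ordering them so that all partial sums are small is the Steinitz problem.

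The bound of Grinberg and Sevastyanov [GS80] gives a stock of $O(\tau nd)$ per site and commodity. The recent preprint [Ope26] on the Euclidean Steinitz constant improves this to $O(\tau\sqrt{nd})$. Banaszczyk's theorem [Ban12], combined with Chobanyan's reduction [Cho94], gives $O(\tau\sqrt{\log md})$; see also Bansal, Rohwedder and Svensson [BRS22].

All these orders may require aircraft to be stationed at every site, so they give no bound for a small fleet. Our third result shows that Banaszczyk's bound is false for Euler tours. The closest result with restricted orders that we know is the colourful Steinitz lemma of Oertel, Paat and Weismantel [OPW22], which takes one vector from each of several sequences per round. We have not found the problem for Euler tours in the literature.

Our proofs use the rotor walk of Priezzhev *et al.* [PDDK96], the rounding method of Beck and Fiala [BF81], and the Riesz product by which Halász [Hal81] proved Schmidt's discrepancy theorem [Sch72]. Encoding linear equations by arcs of equal flow goes back at least to Itai [Ita78]. The main new steps are Lemma 2.2, which turns any order on cycles into one tour at an additive loss, and the construction in Sections 4.1 and 4.2.

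Section 2 treats one aircraft and Section 3 treats large fleets. The lower bound is proved in Section 4, and Section 5 lists what remains open.

## 2 Constructing Itineraries for One Aircraft

In Section 2.1 we show how to splice an ordered list of cycles into one tour. A suitable list is constructed in Section 2.2, and the resulting itinerary is analysed in Section 2.3. Throughout this section the plan is connected. Since $F$ is closed, it is then strongly connected.

### 2.1 Splicing Cycles into a Tour

Let $C_1,\dots,C_q$ be a partition of $F$ into simple directed cycles. One aircraft cannot fly these one after the other, because consecutive cycles need not meet. Instead, we let each site list its departures in the order of the cycles that contain them. The aircraft starts anywhere and always takes the next departure on the list of its current site. A list that is exhausted starts again. This defines an infinite *rotor walk* $a_1,a_2,\dots$.

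The first lemma is known [PDDK96, YWB03]. We include a short proof.

**Lemma 2.1** *Among the first $O(m^2)$ flights of the rotor walk there are $m$ consecutive ones that form an Euler tour.*

*Proof.* For $s\ge1$, let $g$ be maximal such that $a_s,\dots,a_{s+g-1}$ are distinct, and let $W_s$ be the set of these flights. Suppose $a_{s+g}$ leaves site $v$. Departures are used cyclically, so $W_s$ contains all $m_v$ departures from $v$, and $a_{s+g}$ repeats the first of them.

Since $W_s$ contains at most $m_v$ arrivals at $v$, these $m_v+1$ departures are only possible if $a_s$ leaves $v$. Hence $a_{s+g}=a_s$. It follows that $W_s$ is a closed trail, that it contains all departures from the origin of $a_s$, and that $W_s\subseteq W_{s+1}$.

Therefore $W_s=W_{s+m}$ for some $s=O(m^2)$. This trail contains all departures from every site that it visits. By strong connectivity it equals $F$. □

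**Lemma 2.2** *Let $i$ be a site and $k$ a trailer type, and suppose that $|e_{ik}(C_1\cup\dots\cup C_t)|\le E$ for all $t$. Then every initial segment of the rotor walk has excess at most $E+\tau$ in absolute value for $i$ and $k$.*

*Proof.* Continue the list of cycles periodically with fresh copies of the flights, and put $X_t=C_1\cup\dots\cup C_t$. As $e_{ik}(F)=0$, we have $|e_{ik}(X_t)|\le E$ for all $t\ge0$. At each site the walk takes the unused departure of least index.

Let $Y$ be the set of copies flown up to some moment. Let $t$ be the index of the last departure from $i$, or $0$ if there has been none. Put
$$P=Y\setminus X_t,\qquad Q=X_t\setminus Y .$$
Let $S_P$ and $S_Q$ be the sets of origins of the flights in $P$ and in $Q$. The departures flown from any site form an initial segment of its list. Hence $S_P$ and $S_Q$ are disjoint, and neither contains $i$.

For a set $S$ of sites, let $\partial_S$ count the flights leaving $S$ minus those entering $S$. Since $Y$ is a walk and $X_t$ is closed,
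$$|\partial_S(P)-\partial_S(Q)|=|\partial_S(Y)|\le1 .$$
Take $S=S_P$. No flight of $P$ enters $S_P$, and no flight of $Q$ leaves it. So at most one flight of $P$ leaves $S_P$, and in particular at most one ends at $i$. Taking $S=S_Q$ shows in the same way that at most one flight of $Q$ ends at $i$.

No flight of $P\cup Q$ starts at $i$. Hence $|e_{ik}(Y)-e_{ik}(X_t)|\le\tau$. □

### 2.2 Ordering the Cycles

We obtain the list by repeated halving. The halves must conserve aircraft exactly, and the following version of the Beck–Fiala argument achieves this. Let $m_i(F')$ denote the number of flights of $F'$ that leave $i$.

**Lemma 2.3** *A closed set $F'$ can be split in polynomial time into two closed sets, each of which, say $F''$, satisfies*
$$|m_i(F'')-\tfrac12m_i(F')|\le8,\qquad |e_{ik}(F'')-\tfrac12e_{ik}(F')|\le8\tau$$
*for all sites $i$ and trailer types $k$.*

*Proof.* Extend $m_i$ and $e_{ik}$ linearly to vectors $y\in[0,1]^{F'}$. The *rows* of site $i$ are the linear forms $m_i$ and $e_{ik}/\tau$, for the trailer types $k$. The coefficients of one flight in the rows of one site have absolute sum at most $2$.

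Start from $y=\frac12$. A flight is *floating* if its coordinate is fractional. A row is *large* if its coefficients on floating flights have absolute sum greater than $8$. We change only floating coordinates, and we preserve all equations $e_{ik_0}(y)=0$ and the values of all large rows.

Suppose there are $f>0$ floating flights, of which $f_i$ are incident with site $i$. Conservation of aircraft implies $f_i\ne1$. A site with $f_i>0$ has fewer than $f_i/4$ large rows. If $2\le f_i\le4$ it therefore imposes one equation, and if $f_i>4$ it imposes fewer than $1+f_i/4$. In both cases this is at most $f_i/2$.

So there are at most $\sum_if_i/2=f$ equations. They are dependent, because the conservation equations sum to zero. Hence we can move $y$ until one more coordinate becomes integral.

The final $y$ defines a closed set, and its complement in $F'$ is closed as well. A row changes only after it has ceased to be large, and from then on by at most $8$. This proves the bounds for both sets. □

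**Lemma 2.4** *There is a partition of $F$ into simple cycles $C_1,\dots,C_q$ such that, for all $t$, all sites $i$ and all trailer types $k$,*
$$|e_{ik}(C_1\cup\dots\cup C_t)|\le\tau\,(8\lceil\log_2m_i\rceil+17).$$

*Proof.* Start with the list $(F)$. In each of $\lceil\log_2m\rceil$ rounds, replace every set on the list by the two halves given by Lemma 2.3. Then replace every set by the simple cycles of a decomposition of it, in any order.

Call the union of an initial part of the list a *prefix*. The excess of a prefix created in some round is within $8\tau$ of the average excess of two consecutive prefixes from the previous round. So after round $r$ all prefixes satisfy $|e_{ik}|\le8\tau r$. By induction, each set then has at most $2^{-r}m_i+16$ departures from $i$.

Take $r=\lceil\log_2m_i\rceil$. A prefix of the final list consists of a prefix from round $r$ and some cycles of one further set from that round. At most $17$ of these cycles visit $i$, and each changes $e_{ik}$ by at most $\tau$. □

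### 2.3 Quality of the Itinerary

The construction is summarised in Algorithm 1.

```
procedure ItineraryForOneAircraft(F)
begin list := (F);
      for r := 1 to ⌈log₂ m⌉ do
          replace every set on the list by its two closed halves;
      replace every set on the list by simple cycles;
      let each site order its departures according to the list;
      run the rotor walk until its last m flights are distinct;
      return these m flights
end
```
Algorithm 1: An Itinerary for One Aircraft.

**Theorem 2.5** *Every connected plan has an itinerary with one aircraft in which site $i$ never holds more than $\tau(16\lceil\log_2m_i\rceil+36)$ trailers of any one type. It uses $O(d\tau n\log(2m/n))$ trailers and can be computed in time polynomial in $m$ and the size of the instance. If $\tau=1$, two trailers of each type per site suffice.*

*Proof.* Suppose the cycles satisfy the hypothesis of Lemma 2.2 with bound $E_i$ at site $i$. Along the tour of Lemma 2.1, the stock of each trailer type at $i$ then varies within an interval of length $2(E_i+\tau)$. Choose the initial stock so that its least value is $0$. Lemma 2.4 gives the bound per site. The total follows from $\sum_im_i=m$ and the concavity of the logarithm.

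If $\tau=1$, the flights that carry a given trailer type form a closed set. Hence the flights without trailers do too. Decomposing these sets separately gives cycles without any excess of trailers, so we can take $E_i=0$. □

The proof of the logarithmic bound uses little about the loads. Attach a real vector of $\ell_1$-norm at most $1$ to each end of each arc of a connected loopless Eulerian digraph, with sum zero at every vertex. The same proof gives an Euler tour along which all partial sums at vertex $i$ have maximum norm $O(\log 2m_i)$.

## 3 Itineraries for Large Fleets

The logarithm disappears if some aircraft may be stationed at each site. The argument applies Chobanyan's reordering [Cho94] to a standard pairing of the flights.

Fix $\ell\in L$. A *bundle* consists of the flights with configuration $\ell$ that leave a given site, or of those that enter a given site.

**Lemma 3.1** *The flights with configuration $\ell$ can be given distinct times in $(0,1)$ such that, for every bundle $Q$ and every $t\in[0,1]$, the number of flights of $Q$ up to time $t$ is within $2$ of $t|Q|$.*

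*Proof.* Take any distinct times, and let $E\le m$ be the supremum of the errors. By taking limits, the same bound holds for the flights strictly before time $t$.

In each bundle, pair the first flight with the second, the third with the fourth, and so on. A flight has at most one partner at its origin and one at its destination. The pairs thus form a union of two matchings, and we can colour the flights red and blue so that partners differ. In any initial segment of a bundle, each colour then makes up half of the flights, up to an error of $\frac12$.

Move a red flight from time $t$ to $t/2$, and a blue flight to $1-t/2$. For $s\le\frac12$, the flights up to time $s$ are the red ones with old time at most $2s$. For $s\ge\frac12$, the flights after time $s$ are the blue ones with old time less than $2(1-s)$. So the new error is at most $(E+1)/2$. After $\lceil\log_2m\rceil$ repetitions it is at most $2$. □

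**Theorem 3.2** *Every plan has an itinerary with $4|L|n$ aircraft and at most $4\tau|L|n$ trailers.*

*Proof.* Apply Lemma 3.1 to each configuration and sort all flights by time, breaking ties arbitrarily. Let $k$ be $k_0$ or a trailer type. The excess of a prefix that ends at time $t$ is within $4\sum_\ell\chi^\ell(k)$ of $t\,e_{ik}(F)=0$. It suffices to place that many items of commodity $k$ at each site. □

## 4 Plans that Need Many Trailers

In this section $\tau\ge2$, and all implied constants are absolute. In Section 4.1 we show that a shortage of trailers forces certain sets of flights to proceed at equal speed. In Section 4.2 we use this to force the departures from one site to be evenly distributed. Section 4.3 limits how even such a distribution can be, and Section 4.4 combines the two.

### 4.1 Wires and Couplers

Fix a configuration $\ell^*$ with $\tau$ trailers. If it contains parts, we choose the production and demand of parts to match the plan that we construct.

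A *wire of size $\mu$* is a set of $\mu$ parallel flights with configuration $\ell^*$. A *junction* is a site that is incident with wires only.

A *coupler of size $\mu$* consists of sites $u_1,v_1,\dots,u_r,v_r$ in cyclic order, with the following flights for each $a$:

- a wire of size $\mu$ enters $u_a$ from outside the coupler;
- $\tau\mu$ flights take the trailers of this wire from $u_a$ to $v_a$, one at a time;
- a wire of size $\mu$ leaves the coupler from $v_a$;
- $(\tau-1)\mu$ empty flights go from $v_a$ to $u_{a+1}$.

Aircraft and trailers are conserved at each of these sites. Junctions and couplers are called *nodes*.

Consider a moment during an itinerary. The *count* of a wire is the number of its flights made so far. For a node $c$, let $T_c$ be the number of trailers initially placed at its sites. Let $p_c$ be the number of aircraft at its sites initially plus the number there now. Put
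$$\delta_c=T_c/\tau+p_c .$$

**Lemma 4.1** *At a junction $c$, the total counts of the incoming and of the outgoing wires differ by at most $\delta_c$. At a coupler $c$, the counts of any two wires differ by at most $10\delta_c$.*

*Proof.* The first claim is conservation of aircraft.

For a site $w$ of a coupler, let $g_w$ and $a_w$ be the changes in its numbers of trailers and of aircraft since the start. Every aircraft enters or leaves the coupler with exactly $\tau$ trailers. So the coupler now holds at most $T_c+\tau p_c$ trailers. Stocks are nonnegative, and therefore
$$\sum_w|g_w|\le2\tau\delta_c,\qquad \sum_w|a_w|\le\delta_c .$$

Let $x_w$, $y_w$ and $z_w$ be the numbers of wire flights, single-trailer flights and empty flights made so far at $w$. Counting trailers and aircraft gives, at both kinds of site,
$$|y_w-\tau x_w|\le|g_w|,\qquad |z_w-(\tau-1)x_w|\le|g_w|+|a_w| .$$
Consecutive sites $w,w'$ have either $y_w=y_{w'}$ or $z_w=z_{w'}$. Hence
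$$|x_w-x_{w'}|\le\frac{|g_w|+|a_w|+|g_{w'}|+|a_{w'}|}{\tau-1}.$$
The sum of these bounds around the coupler is at most $2(2\tau+1)\delta_c/(\tau-1)\le10\delta_c$. □

### 4.2 The Plan

Let $N=2^\nu$ with $\nu$ even, and let $h=2\nu$. There are $Nh$ *positions*, divided into $N$ *blocks*. We write $s=(j-1)h+r$ for position $r$ of block $j$, where $1\le r\le h$. Position $s$ has five couplers.

| Coupler | $U_s$ | $W_s$ | $Y_s$ | $X_s$ | $Z_s$ |
|---|---|---|---|---|---|
| Size | $h2^{h-1}$ | $jh2^{h-1}$ | $jh2^{h-r}$ | $j$ | $jr$ |

These sizes satisfy the following equations, which we assign to position $s$:
$$
\begin{array}{ll}
W_1=U_1 & \text{if } s=1,\\
U_s=U_{s-1} & \text{if } s>1,\\
W_s=W_{s-1}+U_{s-1} & \text{if } r=1,\ s>1,\\
Y_s=W_s,\quad Z_s=X_s & \text{if } r=1,\\
W_s=W_{s-1},\quad Y_s+Y_s=Y_{s-1},\quad Z_s=Z_{s-1}+X_s\quad & \text{if } r>1,\\
Z_s=Y_s & \text{if } r=h.
\end{array}\tag{1}
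$$

Each equation is implemented by two junctions. The first receives a wire from every term on the left and sends a wire to every term on the right. The second does the reverse. Each wire has the size of its coupler. So every term gives its coupler one incoming and one outgoing wire.

Finally we add the *main line*. It consists of a junction $o$, called the *hub*, a junction $o_j$ at the first position of each block $j$, and wires
$$o_1\to X_1\to\dots\to X_h\to o_2\to X_{h+1}\to\dots\to X_{Nh}\to o .$$
Such a wire has size $j$ if it starts in block $j$. There is also a single flight with configuration $\ell^*$ from $o$ to each $o_j$.

All sites conserve aircraft and trailers, and the plan is connected. Each coupler has a bounded number of wires, so $n=\Theta(Nh)$. No wire has size greater than $N^3h$, so $m=O(\tau n^4)$.

The couplers $U_s$ carry a fast clock along the line, and $W_s$ is $j$ times this clock. The couplers $Y_s$ slow it down, which also reduces its accumulated error. The result is compared with $Z_s$, the sum of $h$ separate measurements of the main line. Because there are $h$ measurements, every deviation of the main line has to be paid for $h$ times.

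To make this precise, fix an itinerary with $p$ aircraft and $T$ trailers, and a moment during it. Let $\delta_s$ and $\Delta_j$ be the sums of $\delta_c$ over the nodes of position $s$ and of block $j$. Put $\Delta=T/\tau+2p$, so that $\sum_j\Delta_j\le\Delta$. Let $H_j$ be the number of flights made so far from the hub to $o_1,\dots,o_j$.

**Lemma 4.2** *At every moment there are real numbers $\theta,G_1,\dots,G_N$, with $|G_j|\le p$ and $\sum_{j<N}|G_{j+1}-G_j|\le2p$, such that*
$$H_j=j\theta+G_j+O\!\left(\frac{\Delta_j+\Delta/N}{h}\right)\qquad\text{for all } j. \tag{2}$$

*Proof.* Let the name of a coupler stand for the count of one of its wires. By Lemma 4.1, each equation in (1) holds up to an error $O(\sum_c\delta_c)$, where $c$ ranges over its couplers and its junctions.

Adding up these errors gives $U_s=U_1+O(\Delta)$ for all $s$, and then $W_s=jU_1+O(N\Delta)$ in block $j$. Since $2^h=N^2$, the equations for $Y$ give
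$$Y_{jh}=j2^{1-h}U_1+O(\Delta_j+\Delta/N).$$
The equations for $Z$ now give
$$\sum_{s\text{ in block }j}X_s=j2^{1-h}U_1+O(\Delta_j+\Delta/N). \tag{3}$$

Let $V_s$ be the set of sites at positions $1,\dots,s$, and let $\alpha_s$ be the change in the number of aircraft in $V_s$ since the start. For $s$ in block $j$, the following flights cross the boundary of $V_s$:

- the flights from the hub to $o_1,\dots,o_j$;
- the wire of the main line that leaves $X_s$;
- a bounded number of pairs of wires, each consisting of one incoming and one outgoing wire of the same coupler at position $s$.

By Lemma 4.1, the two counts in a pair cancel up to $O(\delta_s)$. Hence
$$H_j=X_s+\alpha_s+O(\delta_s). \tag{4}$$

Average (4) over block $j$ and use (3). This gives (2), with $\theta=2^{1-h}U_1/h$ and with $G_j$ the average of $\alpha_s$ over the block. Finally, $|\alpha_s|\le p$ and $\sum_s|\alpha_{s+1}-\alpha_s|\le2p$. Both bounds are inherited by the block averages. □

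### 4.3 A Discrepancy Inequality

For a permutation $\pi$ of $\{1,\dots,N\}$ and $1\le q,j\le N$, let
$$D(q,j)=|\{r\le q:\pi(r)\le j\}|-qj/N .$$
We need a form of Schmidt's theorem that applies to most values of $j$ and tolerates a perturbation of small variation. The proof is that of Halász [Hal81], with one additional estimate for the perturbation.

**Lemma 4.3** *Suppose $D=D'+D''$, where $|D'(q,j)|\le t_j$ for all $q$ and $j$, and $\sum_{j<N}|D''(q,j+1)-D''(q,j)|\le P$ for all $q$. Then, for every integer $1\le\sigma\le\nu-2$,*
$$\sum_jt_j\ge2^{-16}\sigma N-2^\sigma P .$$

*Proof.* For a dyadic interval $I\subseteq\{1,\dots,N\}$ of length at least $2$, let $\phi_I$ be $-1$ on its lower half, $+1$ on its upper half, and $0$ elsewhere. For a product $R=I\times J$ of such intervals, put $\phi_R(q,j)=\phi_I(q)\phi_J(j)$. Write $\langle f,g\rangle=N^{-2}\sum_{q,j}f(q,j)g(q,j)$.

Consider the sum $\sum_{q,j}D\phi_R$. A point $(r,\pi(r))$ outside $R$ contributes $0$ to it. A point inside $R$ contributes at most $|R|/4$ in absolute value. The term $-qj/N$ contributes $-|R|^2/(16N)$.

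For $1\le\lambda\le\sigma$, tile the square by the $2N$ dyadic rectangles with $|I|=2^{\nu-\lambda-1}$ and $|J|=2^\lambda$. Let $f_\lambda=\sum_R\pm\phi_R$, with signs chosen so that every term has nonnegative inner product with $D$. At least $N$ of the rectangles contain no point, so
$$\langle D,f_\lambda\rangle\ge\tfrac1{64}.$$

Now take a product of distinct functions $f_\lambda$, with least index $\lambda_0$ and greatest index $\lambda_0+g$. It equals $\pm\phi_R$ on each dyadic rectangle with $|I|=2^{\nu-\lambda_0-g-1}$ and $|J|=2^{\lambda_0}$. Its inner product with $D$ is therefore at most
$$N^{-2}\left(N\cdot\frac{|R|}4+\frac{N^2}{|R|}\cdot\frac{|R|^2}{16N}\right)\le2^{-g}$$
in absolute value.

Let $\beta=2^{-8}$ and $\Psi=\prod_{\lambda\le\sigma}(1+\beta f_\lambda)-1$. Grouping the products by $\lambda_0$ and $g$, we find
$$\langle D,\Psi\rangle\ge\frac{\beta\sigma}{64}-\sigma\beta^2\sum_{g\ge1}(1+\beta)^{g-1}2^{-g}\ge2^{-15}\sigma. \tag{5}$$

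Each product sums to zero over $q$ when $j$ is fixed, and so does $\Psi$. Since $\Psi\ge-1$, we have $|\Psi|\le\Psi+2$. Hence $\sum_q|\Psi(q,j)|\le2N$, and
$$|\langle D',\Psi\rangle|\le\frac2N\sum_jt_j .$$

In the same way, for fixed $q$ and a dyadic interval $J$ of length $2^\sigma$, we have $\sum_{j\in J}\Psi(q,j)=0$ and $\sum_{j\in J}|\Psi(q,j)|\le2^{\sigma+1}$. On each such interval we may therefore subtract from $D''(q,\cdot)$ one of its values there. This gives
$$|\langle D'',\Psi\rangle|\le2^{\sigma+1}P/N .$$
The lemma follows by comparing these two bounds with (5). □

### 4.4 Counting the Trailers

**Theorem 4.4** *There is an absolute constant $\gamma>0$ with the following property. Let $L$ contain the preferred loading configurations and satisfy $\tau\ge2$. For infinitely many $n$ there is a connected plan with $n$ sites and $O(\tau n^4)$ flights, feasible for a suitable production and demand of parts, such that the following holds. If $0<\varepsilon\le1$ and $n$ is sufficiently large in terms of $\varepsilon$, then every itinerary with at most $n^{1-\varepsilon}$ aircraft uses at least $\gamma\varepsilon\tau n\log n$ trailers.*

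*Proof.* Take the plan of Section 4.2 and an itinerary with $p\le n^{1-\varepsilon}$ aircraft and $T$ trailers. As $n\log n=\Theta(Nh\nu)$, we may assume $T\le\tau Nh\nu$. Then $\Delta/h\le N\nu+2p$.

Let the $q$-th departure from the hub go to $o_{\pi(q)}$. We apply Lemma 4.2 just after this departure, when $H_j=D(q,j)+qj/N$.

We first estimate $\theta$. One of the last $\sqrt N$ blocks has $\Delta_j\le\Delta/\sqrt N$. For this block, both $H_j$ and $qj/N$ are within $\sqrt N$ of $q$. Since $j\ge N/2$, equation (2) gives
$$N\,|\theta-q/N|=O(p+\nu\sqrt N). \tag{6}$$

For all $j$ we can now write (2) as
$$D(q,j)=j(\theta-q/N)+G_j+O\!\left(\frac{\Delta_j+\Delta/N}h\right).$$
Let $T_j$ be the number of trailers initially placed in block $j$. Split the error term according to the two summands in the definition of $\delta_c$. The part due to trailers, which we call $D'(q,j)$, is bounded by a quantity
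$$t_j=O\!\left(\frac{T_j+T/N}{\tau h}\right)$$
that does not depend on $q$. The part due to aircraft has absolute sum $O(p)$ over $j$.

Let $D''=D-D'$. By (6) and Lemma 4.2, its variation in $j$ is at most $P=O(p+\nu\sqrt N)$ for every $q$.

Apply Lemma 4.3 with $\sigma=\lfloor\varepsilon\nu/3\rfloor$. Since $p=O((N\nu)^{1-\varepsilon})$, we have $2^\sigma P=o(N)$. So $\sum_jt_j=\Omega(\varepsilon\nu N)$ for large $N$. On the other hand, $\sum_jt_j=O(T/(\tau h))$. Hence
$$T=\Omega(\varepsilon\tau Nh\nu)=\Omega(\varepsilon\tau n\log n),$$
as required. □

Theorem 4.4 concerns a given feasible plan. The next result shows that minimising the flying time does not avoid such plans.

**Corollary 4.5** *Let there be four part types, each with its own trailer type. Let a configuration be admissible if it holds at most two trailers, of different types, each loaded or empty. For infinitely many $n$ there is an instance of IPA with $n$ sites and asymmetric costs in which every optimal plan is connected and needs $\Omega(n\log n)$ trailers when flown by one aircraft.*

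*Proof.* Number the trailer types $1,\dots,4$. Take the plan of Section 4.2, with $\ell^*$ holding empty trailers $1$ and $2$, and let it have $m$ flights. Add trailer $3$ to every flight without trailer $1$, and trailer $4$ to every flight without trailer $2$. All trailer types are still conserved, and every flight now holds two trailers.

Group the flights by origin, destination and load. For a group of $\mu$ flights from $u$ to $v$, introduce a new site $w$ and route the group through it. Let $w$ produce $\mu$ parts for each of the two trailers, to be assembled at $v$. Give the arcs $(u,w)$ and $(w,v)$ cost $1$, and give all other arcs cost $2m+1$. The number of sites grows by a constant factor, and we have a plan of cost $2m$.

An optimal plan therefore uses only arcs of cost $1$. A flight holds at most one part of each type, so at least $\mu$ flights leave $w$, and as many enter it. Optimality forces equality for every $w$. Then all flights leaving $w$ hold the two prescribed trailers, and by conservation so do all flights entering $w$.

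Given an itinerary for such a plan, merge each $w$ into its $v$, drop the flights between them, and ignore the parts and trailers $3$ and $4$. This gives an itinerary for the original plan with no more aircraft or trailers. Theorem 4.4 with $\varepsilon=1$ completes the proof. □

## 5 Remaining Problems

For fixed $L$, our bounds match when the number of flights is polynomial in $n$. There is also a bound that does not depend on $m$. By [GS80], vectors of norm at most $1$ that sum to zero in a normed space of dimension $r$ can be ordered so that all partial sums have norm at most $r$. Apply this in the maximum norm to the trailer excesses of the cycles in any decomposition of $F$. Lemma 2.2 then shows that one aircraft can fly any connected plan with $2\tau(nd+1)$ trailers of each type per site. We have not determined the worst case for exponentially many flights.

Nor have we determined how the number of trailers falls from $n\log n$ to $n$ as the fleet grows from $n^{1-o(1)}$ to $4|L|n$ aircraft. The natural guess for $p\le n$ aircraft and polynomially many flights is $\Theta(n\log(2n/p))$.
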